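\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[left=2.4cm,right=2.4cm,top=2.2cm,bottom=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\NN}{\mathcal{N}\mathcal{N}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asu}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title[A short proof that neural networks can detect static arbitrage]{A short proof that neural networks can detect\\ model-free static arbitrage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Neufeld and Sester that a \emph{single} neural network returns feasible, $\varepsilon$-optimal solutions for a whole family of convex semi-infinite programs. Their results on the detection of static arbitrage follow from this theorem. We write feasibility and $\varepsilon$-optimality as one strict convex inequality, choose finitely many points by compactness, and average them with weights computed by a network. Apart from elementary facts on compactness and convexity, the proof uses only the universal approximation theorem. It needs no set-valued analysis and no error estimates, and it shows that three of the original hypotheses can be dropped.
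\end{abstract}

\maketitle

\section{Introduction}

Searching for static arbitrage among traded options amounts to solving an optimization problem with infinitely many constraints, and this problem changes whenever the strikes or the quotes do. It is therefore natural to ask whether one neural network, fixed in advance, can solve all these problems.

\citet[Theorem~4.5]{NS} answer this question positively. For a class of convex semi-infinite programs (CSIP) indexed by a compact set, they obtain a network whose output is \emph{exactly feasible} and \emph{$\varepsilon$-optimal} for every value of the parameter. Their proof, the only earlier one known to us, rests on five lemmas and two corollaries. It establishes hemicontinuity of the feasible and of the $\varepsilon$-optimal correspondences, and applies the maximum theorem of \citet{Berge} and the selection theorem of \citet{Michael}. The selection is then projected onto a smaller domain, approximated by a network, and shifted to restore feasibility, with the errors tracked through each step.

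Several other works treat neighbouring questions. \citet{Bliman} shows that a strict linear matrix inequality which depends continuously on a parameter in a compact set, and is solvable for each parameter, has a polynomial solution. \citet{BKK} interpolate optimizers over a triangulation of the parameter set and obtain approximate feasibility and optimality, while \citet{KNS} solve families of composite convex problems by neural operators that imitate a proximal algorithm. \citet{KZLD} keep the output of a model in a fixed convex set by averaging finitely many of its points with a softmax layer. We refer to \citet[Proposition~C.10]{AFNO} and \citet[Section~12]{Noguer} for uses of this construction for arbitrage-free price surfaces.

In this paper we prove the theorem of Neufeld and Sester in about one page. Let $f$ be the objective function, $V$ the optimal value, and $g\geq 0$ the constraint. A point $z$ is feasible and $\varepsilon$-optimal for the parameter $x$ as soon as
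\[
G(x,z):=\max\{f(x,z)-V(x)-\varepsilon,\,-g(x,z)\}<0 .
\]
By compactness there are points $z_1,\dots,z_m$ such that, for each $x$, one of them satisfies this inequality. Our network is a convex combination $\sum_i p_i(x)z_i$. The main idea is to apply universal approximation to the \emph{weights} $p_i$ rather than to a solution of the program. By Jensen's inequality the weights need only satisfy one affine equation and finitely many \emph{strict} linear inequalities. The output layer enforces the equation, and the inequalities survive small perturbations. Hence feasibility is never lost, and the boundary of the domain plays no role.

The ingredients are classical. Averaging finitely many points with positive parts as weights is a device of \citet{NI}, and the same kind of averaging underlies the selection arguments of \citet{Michael} and \citet{Browder}. Our Lemma~\ref{lem_main} is an analogue of Bliman's result for convex inequalities and networks, and its network has the form used by \citet{KZLD}, but without the softmax layer. Our contribution is the resulting proof. It also gives a slightly stronger theorem, see Remark~\ref{rem_assumptions}.

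Section~\ref{sec_arbitrage} recalls the market model and the results on arbitrage detection. Section~\ref{sec_convex} states the main theorem, Theorem~\ref{thm_main}. Section~\ref{sec_proofs} contains the proofs.

\section{Static arbitrage and its detection}\label{sec_arbitrage}

The model and the results of this section are those of \citet[Section~2]{NS}. We label the options by a single index instead of by type and strike.

\subsection{Setting}
Fix $\underline a\in\R$, bounds $\overline K,\overline\pi,\overline H\in(0,\infty)$, and a nonempty set $\mathcal S\subseteq[0,\infty)^d$ of possible stock prices at maturity. For $j=1,\dots,N$, option $j$ has strike $K_j$, pays $\Psi_j(S,K_j)\geq 0$ in the scenario $S\in\mathcal S$, and can be bought for $\pi_j^+$ and sold for $\pi_j^-$. A \emph{market} is a point
\[
(K,\pi)\in\mathcal X:=[0,\overline K]^N\times[0,\overline\pi]^{2N}.
\]
A \emph{strategy} $(a,h)\in[\underline a,\infty)\times[0,\overline H]^{2N}$ consists of cash $a$ and of long and short positions $h=(h_j^+,h_j^-)_{j=1,\dots,N}$. Its payoff and its price are
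\[
\mathcal I_S(K,a,h):=a+\sum_{j=1}^N(h_j^+-h_j^-)\Psi_j(S,K_j),
\qquad
f(\pi,a,h):=a+\sum_{j=1}^N(h_j^+\pi_j^+-h_j^-\pi_j^-).
\]
We write $\Gamma(K)$ for the set of strategies with $\mathcal I_S(K,a,h)\geq0$ for all $S\in\mathcal S$, and we set $V(K,\pi):=\inf_{(a,h)\in\Gamma(K)}f(\pi,a,h)$.

\begin{defn}[Model-free static arbitrage]
A \emph{model-free static arbitrage} in the market $(K,\pi)$ is a strategy $(a,h)\in\Gamma(K)$ with $f(\pi,a,h)<0$. It has \emph{magnitude} $\varepsilon>0$ if $f(\pi,a,h)\leq-\varepsilon$.
\end{defn}

\subsection*{Neural networks}
Fix a continuous, non-polynomial activation function $\varphi:\R\to\R$. One hidden layer will suffice throughout. We therefore let $\mathfrak N_{n,k}$ be the set of all maps $A_1\circ\varphi\circ A_0$, where $A_0:\R^n\to\R^w$ and $A_1:\R^w\to\R^k$ are affine, $w\in\N$ is arbitrary, and $\varphi$ acts on each coordinate. A network followed by an affine map is again a network, since only $A_1$ changes.

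The only result that we quote is the following one, due to \citet{LLPS}; see also \citet[Theorem~3.1]{Pinkus}. It is stated there for $k=1$, and the general case follows by placing $k$ networks side by side.

\begin{prop}[Universal approximation]\label{prop_universal}
If $\K\subset\R^n$ is compact, then every continuous map $\K\to\R^k$ is a uniform limit on $\K$ of networks from $\mathfrak N_{n,k}$.
\end{prop}

\subsection{Main results}

\begin{asu}\label{asu_arbitrage}
There are constants $L_\Psi,C_\Psi>0$ such that, for all $j$ and all $S\in\mathcal S$, the function $\Psi_j(S,\cdot)$ is $L_\Psi$-Lipschitz and bounded by $C_\Psi$ on $[0,\overline K]$.
\end{asu}

The first result concerns one market at a time.

\begin{thm}[Detection in a given market]\label{thm_given}
Under Assumption~\ref{asu_arbitrage}, a market $(K,\pi)\in\mathcal X$ admits a model-free static arbitrage if and only if $\NN(K,\pi)$ is such an arbitrage for some $\NN\in\mathfrak N_{3N,1+2N}$.
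\end{thm}

In the second result, the network is chosen before the market is known.

\begin{thm}[Detection in all markets by one network]\label{thm_all}
Suppose that Assumption~\ref{asu_arbitrage} holds and that $0<\delta<\varepsilon$. Then there is $\NN\in\mathfrak N_{3N,1+2N}$ such that, for every $(K,\pi)\in\mathcal X$, the strategy $\NN(K,\pi)$ belongs to $\Gamma(K)$ and has the following properties.
\begin{itemize}
\item[(i)] It is a model-free static arbitrage of magnitude $\delta$ whenever the market admits one of magnitude $\varepsilon$.
\item[(ii)] If $\underline a<\varepsilon-\delta$, in particular if $\underline a\leq0$, then its price is at most $\varepsilon-\delta$, even when the market admits no arbitrage.
\end{itemize}
\end{thm}

\begin{rem}
The statement of \citet[Theorem~2.6]{NS} mentions neither Assumption~\ref{asu_arbitrage} nor a condition on $\underline a$. Its proof uses the former, and also that $V=0$ in every market without arbitrage, which requires $\underline a\leq0$. Some condition on $\underline a$ is needed in (ii): if $\underline a>\varepsilon-\delta$ and $\pi=0$, then every strategy costs more than $\varepsilon-\delta$.
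\end{rem}

Both theorems follow from the next statement, which is \citet[Proposition~2.7]{NS}.

\begin{prop}[Superhedging the zero payoff]\label{prop_arbitrage}
Under Assumption~\ref{asu_arbitrage}, for every $\varepsilon>0$ there is $\NN\in\mathfrak N_{3N,1+2N}$ such that
\[
\NN(K,\pi)\in\Gamma(K)\quad\text{and}\quad f(\pi,\NN(K,\pi))\leq V(K,\pi)+\varepsilon
\qquad\text{for all }(K,\pi)\in\mathcal X.
\]
\end{prop}

\section{Solving a family of convex semi-infinite programs by one neural network}\label{sec_convex}

\subsection{Setting}
Let $\K_x\subset\R^{n_x}$ and $\K_y\subset\R^{n_y}$ be nonempty and compact, let $\K_y$ be convex, and let $\underline a\in\R$. The decision variable $z=(a,y)$ ranges over the convex set $Z:=[\underline a,\infty)\times\K_y$. We are given an objective function $f:\K_x\times Z\to\R$ and constraint functions $\mathcal I_s:\K_x\times Z\to\R$, where $s$ runs through an arbitrary nonempty\footnote{If there are no constraints, add the vacuous constraint $a-\underline a\geq0$.} set $\mathcal S$. For $x\in\K_x$, the feasible set and the optimal value are
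\[
\Gamma(x):=\{z\in Z\mid\mathcal I_s(x,z)\geq0\text{ for all }s\in\mathcal S\},
\qquad
V(x):=\inf_{z\in\Gamma(x)}f(x,z).
\]

\begin{asu}[Objective function]\label{asu_f}
The function $f$ is continuous on $\K_x\times Z$, convex in $z$, and nondecreasing in $a$.
\end{asu}

\begin{asu}[Constraints]\label{asu_I}~
\begin{itemize}
\item[(i)] The functions $\mathcal I_s$ are Lipschitz on $\K_x\times Z$ with a common constant.
\item[(ii)] Each $\mathcal I_s$ is concave in $z$.
\item[(iii)] There is $\ell>0$ with $\mathcal I_s(x,a+t,y)\geq\mathcal I_s(x,a,y)+\ell t$ for all $s,x,a,y$ and all $t\geq0$.
\item[(iv)] The number $b:=\inf_{s,x,y}\mathcal I_s(x,\underline a,y)$ is finite.
\end{itemize}
\end{asu}

\begin{rem}[Comparison with the original assumptions]\label{rem_assumptions}
Assumption~\ref{asu_I} is Assumption~4.2 of \citet{NS}, with their items (iii) and (iv) merged into our item (iii). Assumption~\ref{asu_f} consists of items (ii)--(iv) of their Assumption~4.1. We omit their three remaining hypotheses. These are the Lipschitz continuity of $f$ in $z$, the positive lower bound on the slope of $f$ in $a$, and their Assumption~4.3 on the geometry of $\K_y$. The last one forces $\K_y$ to have interior points and so excludes, for example, the probability simplex. Hence the next theorem contains their Theorem~4.5.
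\end{rem}

\begin{thm}[One network solves the whole family]\label{thm_main}
Under Assumptions~\ref{asu_f} and~\ref{asu_I}, for every $\varepsilon>0$ there is $\NN\in\mathfrak N_{n_x,1+n_y}$ such that, for all $x\in\K_x$,
\begin{itemize}
\item[(i)] $\NN(x)\in\Gamma(x)$,
\item[(ii)] $f(x,\NN(x))-V(x)\leq\varepsilon$.
\end{itemize}
\end{thm}

\begin{rem}[On the use of universal approximation]
Universal approximation is a special case of the theorem, even under the original hypotheses, so every proof must quote it or prove it again. Indeed, given a continuous map $u:\K_x\to\R^{n_y}$, take a box $\K_y\supseteq u(\K_x)$, the bound $\underline a=0$, the single constraint $a\geq0$, and $f(x,a,y)=a+\|y-u(x)\|$. Then $V=0$, and the $y$-component of $\NN$ is uniformly within $\varepsilon$ of $u$.
\end{rem}

\section{Proofs and an auxiliary result}\label{sec_proofs}

We first deduce the results of Section~\ref{sec_arbitrage} from Theorem~\ref{thm_main}. The proof of that theorem, in Section~\ref{sec_proof_main}, can be read on its own.

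\subsection{Proofs of Section~\ref{sec_arbitrage}}

\begin{proof}[Proof of Proposition~\ref{prop_arbitrage}]
Take $\K_x=\mathcal X$ and $\K_y=[0,\overline H]^{2N}$. The price $f$ is continuous. Both $f$ and $\mathcal I_S$ are affine in $(a,h)$ with slope $1$ in $a$. Moreover, Assumption~\ref{asu_arbitrage} gives $\mathcal I_S(K,\underline a,h)\geq\underline a-N\overline HC_\Psi$ and
\[
|\mathcal I_S(K,a,h)-\mathcal I_S(K',a',h')|\leq|a-a'|+C_\Psi\|h-h'\|_1+\overline HL_\Psi\|K-K'\|_1 .
\]
Thus Theorem~\ref{thm_main} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_given}]
If the market admits an arbitrage, then $V(K,\pi)<0$, and we apply Proposition~\ref{prop_arbitrage} with $0<\varepsilon<-V(K,\pi)$. The converse is immediate.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_all}]
Let $a_0:=\max\{\underline a,0\}$. Put $\varepsilon':=\varepsilon-\delta-a_0$ if $\underline a<\varepsilon-\delta$, and $\varepsilon':=\varepsilon-\delta$ otherwise. Take the network from Proposition~\ref{prop_arbitrage} with accuracy $\varepsilon'>0$. In (i) we have $V(K,\pi)\leq-\varepsilon$, so the output costs at most $-\varepsilon+\varepsilon'\leq-\delta$. In (ii) we have $V(K,\pi)\leq a_0$ because $(a_0,0)\in\Gamma(K)$, so the output costs at most $a_0+\varepsilon'=\varepsilon-\delta$.
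\end{proof}

\subsection{Proofs of Section~\ref{sec_convex}}\label{sec_proof_main}

\subsubsection{An auxiliary result}
A strict convex inequality that can be solved for each parameter separately can be solved by a network.

\begin{lem}\label{lem_main}
Let $\K\subset\R^n$ be nonempty and compact, let $Z\subseteq\R^k$ be convex, and let $G:\K\times Z\to\R$ be continuous in its first argument and convex in its second. Suppose that for each $x\in\K$ there is $z\in Z$ with $G(x,z)<0$. Then there is $\NN\in\mathfrak N_{n,k}$ such that $\NN(x)\in Z$ and $G(x,\NN(x))<0$ for all $x\in\K$.
\end{lem}

\begin{proof}
The relatively open sets $\{G(\cdot,z)<0\}$, $z\in Z$, cover $\K$. Hence there are $z_1,\dots,z_m\in Z$ such that at each point of $\K$ one of the functions $G_i:=G(\cdot,z_i)$ is negative. Let $G_i^-:=\max\{-G_i,0\}$. Then $\sum_i(G_i^-)^2$ has a positive minimum on $\K$ and $\sum_iG_i$ is bounded. So, for a sufficiently small $\eta>0$,
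\[
\sum_{i=1}^m(G_i^-+\eta)\,G_i=-\sum_{i=1}^m(G_i^-)^2+\eta\sum_{i=1}^mG_i<0\qquad\text{on }\K.
\]
Dividing the functions $G_i^-+\eta$ by their sum, we obtain a continuous map $p:\K\to\R^m$ with
\begin{equation}\label{eq_weights}
p_1,\dots,p_m>0,\qquad\sum_{i=1}^mp_i=1,\qquad\sum_{i=1}^mp_iG_i<0\qquad\text{on }\K.
\end{equation}

We may replace $p$ by a network. Indeed, since $\K$ is compact, the strict inequalities in \eqref{eq_weights} hold for every map that is uniformly close enough to $p$, and Proposition~\ref{prop_universal} provides a network this close. Follow it by the orthogonal projection onto the hyperplane $\{v\in\R^m\mid\sum_iv_i=1\}$. This map is affine and does not increase the distance to $p(x)$, so the result is a network satisfying all of \eqref{eq_weights}.

With $p$ so chosen, $\NN:=\sum_ip_iz_i$ is a linear image of a network, hence a network. For $x\in\K$, the convexity of $Z$ gives $\NN(x)\in Z$, and Jensen's inequality gives
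\[
G(x,\NN(x))\leq\sum_{i=1}^mp_i(x)\,G(x,z_i)<0.\qedhere
\]
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm_main}}
To apply the lemma, we mainly have to check that $V$ is continuous. The cut-off $\overline a$ used for this is the one in \citet[Remark~4.4]{NS}.

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $g:=\inf_{s\in\mathcal S}\mathcal I_s$, so that $\Gamma(x)=\{z\in Z\mid g(x,z)\geq0\}$. By Assumption~\ref{asu_I}~(iii) and~(iv) we have $g\geq b$, so $g$ is real-valued. Properties (i)--(iii) pass to the infimum. Thus $g$ is continuous, concave in $z$, and satisfies
\begin{equation}\label{eq_growth}
g(x,a+t,y)\geq g(x,a,y)+\ell t\qquad\text{for all }t\geq0.
\end{equation}
In particular, $g(x,\overline a,y)\geq0$ for all $x$ and $y$, where $\overline a:=\underline a+|b|/\ell$. Replacing $a$ by $\min\{a,\overline a\}$ therefore preserves feasibility, and it does not increase $f$. Hence $V(x)$ is the minimum of $f(x,\cdot)$ over the nonempty compact set $\Gamma(x)\cap Z_0$, where $Z_0:=[\underline a,\overline a]\times\K_y$. For every $c\in\R$ it follows that
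\begin{align}
V(x)\leq c\quad&\Longleftrightarrow\quad f(x,z)\leq c\ \text{ and }\ g(x,z)\geq0\ \text{ for some }z\in Z_0,\label{eq_closed}\\
V(x)<c\quad&\Longleftrightarrow\quad f(x,z)<c\ \text{ and }\ g(x,z)>0\ \text{ for some }z\in Z.\label{eq_open}
\end{align}
For ``$\Rightarrow$'' in \eqref{eq_open}, increase the $a$-coordinate of a minimizer slightly, and use \eqref{eq_growth} and the continuity of $f$. By \eqref{eq_closed}, the set $\{V\leq c\}$ is the projection of a compact subset of $\K_x\times Z_0$, so it is closed. By \eqref{eq_open}, the set $\{V<c\}$ is a union over $z$ of open subsets of $\K_x$, so it is open. Thus $V$ is continuous.

Consequently, the function
\[
G(x,z):=\max\{f(x,z)-V(x)-\varepsilon,\,-g(x,z)\}
\]
is continuous in $x$ and convex in $z$. By \eqref{eq_open} with $c=V(x)+\varepsilon$, for each $x$ there is $z\in Z$ with $G(x,z)<0$. Lemma~\ref{lem_main} now gives a network such that $\NN(x)\in Z$, $g(x,\NN(x))>0$, and $f(x,\NN(x))<V(x)+\varepsilon$ for all $x\in\K_x$. This proves (i) and (ii).
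\end{proof}

\end{document}
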